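# No Closed Form for Exactly Optimal Multi-Orbit Propulsive-Differential Drag Control, and an In-Plane Planner Within Four Orbits of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small spacecraft that combine thrust with differential drag would benefit from a closed-form planner that is fuel-optimal for every reconfiguration. This paper proves that none exists in the continuous-time, near-circular, J2-perturbed linear model, when the drag bound is polynomial in time and in the sine and cosine of orbital phase. For every window of $N\ge3$ orbits, there is an open set of in-plane reconfigurations whose minimum delta-v and drag switching times cannot be expressed through algebraic functions, quadratures, solutions of linear differential equations, or Kepler's equation. This remains true if one may also solve any finite sequence of nonsingular systems, each containing fewer than $2N-2$ elementary transcendental evaluations. The result extends to the coupled six-dimensional problem under two explicit nondegeneracy conditions. For in-plane control with a drag bound affine in time, conceding four orbits removes this growth. A system containing two arccosines then yields a plan that costs no more than the optimum of a window four orbits shorter. For constant density and a dominant along-track change, the system reduces to a quadratic equation.

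## INTRODUCTION

Formations in low Earth orbit can save propellant by using attitude to vary the drag on each spacecraft. Drag is weak, so the savings build up over tens or hundreds of orbits, and thrusters must supply the remainder. Flight computers favor explicit formulas for planning such hybrid maneuvers. This raises two questions: whether an explicit formula can be optimal for every reconfiguration, and, if not, how little must be conceded to obtain a simple planner with a guarantee.

For impulsive control, Koenig and D'Amico [1] gave a convergent numerical method based on reachable sets. Chernick and D'Amico [2] derived closed-form plans by projecting those sets onto planes of Relative Orbital Elements (ROE) and identifying the element that dominates the cost. Hunter and D'Amico [3, 4, 5] added differential drag, assigned a drag profile to each dominance case, and proposed combining portions of these profiles into an optimal closed-form solution. Their later multi-actuator solver [6] is numerical and works on a time grid. Long windows have also been treated asymptotically, by Marec [7] for propulsive rendezvous and by Fedorov and Ovseevich [8] for oscillators under a bounded input. The phase averaging used below follows that tradition.

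Proofs that a formula cannot exist come from differential algebra. Rosenlicht [9] treated transcendental equations of Kepler's kind. Nishioka [10] and Umemura [11] showed that the first Painlevé equation cannot be reduced to first-order and linear equations, and the notion of closed form used here is modeled on theirs. The method of differentials is due to Ax [12] and Rosenlicht [13]. In astrodynamics, Orieux et al. [14] proved non-integrability of the nonlinear minimum-time Kepler problem. The hybrid problem is different, since its state and costate equations are solved explicitly and any obstruction must lie in the boundary conditions.

This paper answers both questions for a chief and one deputy in the model of [4], through two contributions. First, it determines the complexity of the exact continuous-time solution to within two units. On an open set of single-impulse reconfigurations with $K\ge2N$ drag switches, the minimum cost has order between $K-2$ and $K$, on a scale where all elementary formulas and Kepler's equation have order at most one (Theorem 1). Second, for in-plane control and a drag bound affine in time, it constructs a planner of generic order at most two that is within four orbits of optimal for every target (Theorems 2 and 3). The presentation has three parts. Reachable set theory first identifies a family of exact optima, whose algebraic structure is then analyzed. The planner is constructed next. Finally, two examples compare it with profiles built from single dominance cases.

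## PROBLEM DEFINITION

### State Representation

The chief has semi-major axis $a_c$, mean motion $n_c$, inclination $i_c$, apsidal rate $\dot\omega_c$, and a uniformly advancing mean argument of latitude $u_c$. In the model of [4], an impulse with radial, tangential, and normal components $(v_R,v_T,v_N)$ at time $t\in[t_0,t_f]$ changes the final ROE by

$$
\begin{aligned}
a_cn_c\,\Delta\delta a&=2v_T,\\
a_cn_c\,\Delta\delta\lambda&=2\Phi_{21}v_T-2v_R+\Phi_{25}v_N\cos u_c,\\
a_cn_c(\Delta\delta e_x+\mathrm i\,\Delta\delta e_y)&=(2v_T-\mathrm iv_R)\,e^{\mathrm i(u_c+\dot\omega_c(t_f-t))},\\
a_cn_c\,\Delta\delta i_x&=v_N\cos u_c,\\
a_cn_c\,\Delta\delta i_y&=2\Phi_{61}v_T+v_N(\sin u_c+\Phi_{65}\cos u_c).
\end{aligned}
$$

Each state transition entry $\Phi_{jk}$ is a constant multiple of $t_f-t$. Time is rescaled to the angle $\theta\in[-L,L]$ for which $u_c+\dot\omega_c(t_f-t)=\theta+\theta_*$ with $\theta_*$ constant. An orbit is an interval of length $2\pi$, so the window holds $N=\lfloor L/\pi\rfloor$ whole orbits. Write $\Phi_{21}=-(L-\theta)/\beta$ and $\chi=\Phi_{61}/\Phi_{21}$. Physically $\beta\approx2/3$, and only $0<\beta<2$ is used.

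The pseudostate, meaning the ROE change that control must supply, is expressed in the coordinates

$$
\begin{gathered}
x_1=\tfrac12a_cn_c\Delta\delta a,\qquad x_2=Lx_1+\tfrac12\beta a_cn_c\Delta\delta\lambda,\\
x_3+\mathrm ix_4=\tfrac12a_cn_ce^{-\mathrm i\theta_*}(\Delta\delta e_x+\mathrm i\Delta\delta e_y),\\
x_5=a_cn_c\Delta\delta i_x,\qquad x_6=a_cn_c(\Delta\delta i_y-\chi\Delta\delta\lambda).
\end{gathered}
$$

An impulse $v$ contributes $\Gamma(\theta)v$ to $x$. The tangential column of $\Gamma$ is $g(\theta,\theta)$, where

$$
g(\tau,\varphi)=(1,\ \tau,\ \cos\varphi,\ \sin\varphi,\ 0,\ 0)^{\mathrm T}.
$$

The radial column is $(0,-\beta,\tfrac12\sin\theta,-\tfrac12\cos\theta,0,2\chi)^{\mathrm T}$. The normal column has zero first, third, and fourth entries, and its fifth entry is $\cos u_c$.

The in-plane (IP) problem has dimension $n=4$ and omits $x_5$, $x_6$, and $v_N$. The coupled problem has $n=6$. Whenever it is considered, it is assumed that

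$$
\chi\ne0\ \ (\text{equivalently, }\sin2i_c\neq0)\qquad\text{and}\qquad\cos u_c(t_0)\ne0. \tag{1}
$$

Under Eq. (1), the columns of $\Gamma(-L)$ and the first four coordinate vectors span $\mathbb R^6$.

### Differential Drag

Differential drag is a tangential acceleration confined to an interval. The effect of the interval's midpoint is absorbed into $x$, which leaves a control $u$ with $|u(\theta)|\le D(\theta,\theta)$. Throughout, $D(\tau,\varphi)$ is a real polynomial in $\tau$, $\cos\varphi$, and $\sin\varphi$, with $D(\theta,\theta)>0$ on the window. This covers constant density, as well as a secular trend with a twice-per-orbit variation of the kind considered in [4].

### Optimal Hybrid Control Problem

The minimum delta-v is

$$
J(x)=\inf\Big\{\sum_i\|v_i\|_2:\ x=\sum_i\Gamma(s_i)v_i+\int_{-L}^{L}g(\theta,\theta)u(\theta)\,d\theta,\ \ |u|\le D\Big\}, \tag{2}
$$

taken over finitely many impulses at times $s_i\in[-L,L]$. Maneuver times are continuous variables. A fixed time grid gives a cone program that approximates Eq. (2), and the impossibility result does not concern that approximation.

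### Closed-form Solutions

Fix a pseudostate $x_0$, and let $\mathcal M$ be the field of germs of meromorphic functions of $x$ at $x_0$. A *differential field* is a subfield of $\mathcal M$ that contains $\mathbb C(x)$ and is closed under partial differentiation.

**Definition.** A germ has *order at most $k$* if it lies in the last member of a chain of differential fields $\mathbb C(x)=F_0\subset F_1\subset\dots\subset F_r$, in which each step is of one of two types:

- **(a)** $F_{i+1}$ has transcendence degree at most $k$ over $F_i$.
- **(b)** $F_{i+1}$ is generated over $F_i$ by the entries of an invertible matrix $Y$, of any size, such that every $(\partial Y/\partial x_j)Y^{-1}$ has entries in $F_i$.

Its *order* is the least such $k\ge 0$.

The length of the chain is unrestricted. Order one already permits polynomial roots, exponentials, logarithms, trigonometric functions and their inverses, and quadratures. Through (b), it also permits Bessel and hypergeometric functions of previously computed quantities.

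Root finding is covered as well. Suppose unknowns $z$ solve a square system with nonsingular Jacobian, built from $z$ and elements of $F_i$ by algebraic operations and $k$ elementary transcendental evaluations $f_l(y_l)$. Implicit differentiation shows that adjoining the unknowns and the intermediate quantities gives a differential field. Modulo the $k$ forms $d(f_l(y_l))-f_l'(y_l)\,dy_l$, the chain rule makes all of its differentials over $F_i$ vanish. The step is therefore of type (a). In particular, solving Kepler's equation is a step with $k=1$.

## REACHABLE SET THEORY

A normal $\eta\in\mathbb R^n$ to the reachable set defines the primer vector $\Gamma(\theta)^{\mathrm T}\eta$. Its tangential component is the drag switching function

$$
p(\theta)=\eta_1+\eta_2\theta+\eta_3\cos\theta+\eta_4\sin\theta .
$$

If the primer norm is at most one on the window, multiplying the constraint in Eq. (2) by $\eta^{\mathrm T}$ gives the usual supporting hyperplane bound

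$$
J(x)\ge\eta^{\mathrm T}x-\int_{-L}^LD\,|p|\,d\theta . \tag{3}
$$

Call $\eta$ *regular* if it has the following two properties.

1. The primer norm equals one at $-L$, has negative derivative there, and is less than one on $(-L,L]$.
2. The slope $\eta_2$ is nonzero, and $p$ has $K\ge5$ zeros $\theta_1<\dots<\theta_K$ in the window, all simple and interior.

With $P=\Gamma(-L)\Gamma(-L)^{\mathrm T}$, the regular normals form an open subset of the quadric $\eta^{\mathrm T}P\eta=1$.

**Lemma 1.** *If $N\ge3$, there is a regular normal with $2N\le K\le2N+2$.*

*Proof.* Put $s=\theta+L$. Choose $0<a<b$ with $a+b=1$ and $a+b\cos2L\ne0$. Take $p=a+b\cos s-\varepsilon s$, and set $\eta_5=\eta_6=0$ if $n=6$. For small $\varepsilon>0$, the zeros are simple and interior, and their number is as stated. The squared primer norm is

$$
Q(s)=(a+b\cos s-\varepsilon s)^2+(\beta\varepsilon+\tfrac12b\sin s)^2+\varepsilon^2Q_N(s),
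$$

where the fixed smooth function $Q_N$ comes from the normal column.

At $\varepsilon=0$, one has $Q\le1$, with equality exactly at $s=2\pi k$. At those points $Q''=-2b+b^2/2<0$. For small $\varepsilon$, therefore, $Q$ is uniformly concave near these points and bounded away from one elsewhere. Since $Q'(0)=-(2-\beta b)\varepsilon+O(\varepsilon^2)<0$, it decreases from $Q(0)=1+O(\varepsilon^2)$ throughout the first neighborhood. For $k\ge1$, $Q'(2\pi k)=O(\varepsilon)$, so $Q\le1-4\pi k\varepsilon+O(\varepsilon^2)$ near $2\pi k$. Dividing $\eta$ by $\sqrt{Q(0)}$ completes the proof. ∎

For a regular normal and $c>0$, define

$$
x=\int_{-L}^LD\,g\,\operatorname{sign}p\ d\theta+cP\eta. \tag{4}
$$

Write $\gamma_j=g(\theta_j,\theta_j)$, $D_j=D(\theta_j,\theta_j)$, $q_j=p'(\theta_j)$, and $\sigma_j=-\operatorname{sign}q_j$. The signs $\sigma_j$ alternate.

**Lemma 2.** *For the pseudostate in Eq. (4), the following hold.*

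1. *$J(x)=c$, and the optimal drag profile is uniquely $u=D\operatorname{sign}p$.*
2. *For every set $I$ of at least three indices, the matrix $H_I=cP+\sum_{j\in I}2D_j\gamma_j\gamma_j^{\mathrm T}/|q_j|$ is positive definite.*
3. *The map from $\zeta=c\eta$ to $x$ is a local analytic diffeomorphism, and $\nabla J=\eta$.*

*Proof.* The stated profile and the impulse $c\,\Gamma(-L)^{\mathrm T}\eta$ at $-L$ reach $x$ with equality in Eq. (3). Equality forces that profile almost everywhere, which proves the first claim.

Since $\eta_2\ne0$, a zero of $p$ is determined by its value modulo $2\pi$. The zeros thus have distinct phases, and any three $\gamma_j$ are linearly independent. They are orthogonal to $\eta$, while $g(-L,-L)$ is not. Together with the columns of $\Gamma(-L)$, they consequently span the first four coordinates, and by Eq. (1) all of $\mathbb R^n$. This proves the second claim.

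With $H=H_{\{1,\dots,K\}}$, a variation of Eq. (4) reads $\delta x=H\,\delta\eta+P\eta\,\delta c$, subject to $\eta^{\mathrm T}P\,\delta\eta=0$. If $\delta x=0$, then $\delta\eta^{\mathrm T}H\,\delta\eta=0$, so $\delta\eta=0$ and $\delta c=0$. The inverse function theorem applies, and $J$ is analytic near $x$. Finally, Eq. (3) shows that $\eta$ is a subgradient of $J$ at $x$, so it is the gradient. ∎

## REACHABLE SET ANALYSIS

By Lemma 2, the pseudostates in Eq. (4) form an open set $U$. Fix $x_0\in U$ and regard $J$, $\eta$, $\theta_j$, and $w_j=e^{\mathrm i\theta_j}$ as elements of $\mathcal M$. The analysis shows that the switching times cannot be determined a few at a time.

### Relations Between Switching Times

For a subfield $F\subset\mathcal M$, let $d$ denote the Kähler differential of $\mathcal M$ over $F$. Elements are algebraically independent over $F$ exactly when their differentials are linearly independent over $\mathcal M$. In particular, $df=0$ exactly when $f$ is algebraic over $F$. The following result of Ax [12] is used in the form given in [13, Proposition 4].

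> If $c_1,\dots,c_r\in F$ are linearly independent over $\mathbb Q$, the elements $f_s$ are nonzero, and $\sum_sc_s\,df_s/f_s+df=0$, then $f$ and all $f_s$ are algebraic over $F$.

Define

$$
\omega_j=\frac{dw_j}{\mathrm iw_j}-d\theta_j,\qquad W(F)=\Big\{m\in\mathbb C^K:\sum_jm_j\omega_j=0\Big\},\qquad V(F)=W(F)^\perp,
$$

where orthogonality refers to the bilinear product $m^{\mathrm T}\mu$. The standard basis of $\mathbb C^K$ is written $e_1,\dots,e_K$.

**Lemma 3.** *Let $F\supset\mathbb C$ be closed under the partial derivatives of some local coordinate system.*

1. *Every $\mathcal M$-linear relation among the $\omega_j$ lies in the $\mathcal M$-span of $W(F)$. Hence the $\omega_j$ have rank $\dim V(F)$.*
2. *If $m\in W(F)$, then $\sum_jm_j\,d\theta_j=0$.*
3. *If $d\theta=A\omega$ for a matrix $A$ over $\mathcal M$, then $m^{\mathrm T}A\mu=0$ for all $m\in W(F)$ and $\mu\in V(F)$.*

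*Proof.* Each coordinate derivative $\partial$ preserves $F$, so it acts on differentials by $\partial(f\,dh)=\partial f\,dh+f\,d(\partial h)$. Then $\partial\omega_j=d\big(\partial w_j/(\mathrm iw_j)-\partial\theta_j\big)=0$. The space of relations is therefore closed under entrywise differentiation. A derivative of a vector in its reduced echelon basis vanishes at every pivot and so is zero. That basis is thus constant, which proves the first claim.

For the second, write the numbers $m_j/\mathrm i$ as integer combinations of $\mathbb Q$-independent constants $c_s$. The relation becomes $\sum_sc_s\,df_s/f_s-d(m^{\mathrm T}\theta)=0$ with $f_s$ monomials in the $w_j^{\pm1}$, and the quoted result applies.

For the third, $m^{\mathrm T}A\omega=m^{\mathrm T}d\theta=0$. Hence $A^{\mathrm T}m$ is a relation, and it lies in the span of $W(F)$. ∎

For a polynomial $f$ in $\tau$ and $e^{\pm\mathrm i\varphi}$, the differential of $f(\theta_j,\theta_j)$ is $(f_\tau+f_\varphi)\,d\theta_j+f_\varphi\,\omega_j$. Applying this rule to $p(\theta_j)=0$ gives

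$$
d\theta_j=-\frac{\gamma_j^{\mathrm T}d\eta}{q_j}-\Big(1-\frac{\eta_2}{q_j}\Big)\omega_j. \tag{5}
$$

**Lemma 4.** *The germs $w_1,\dots,w_K$ are algebraically independent over $\mathbb C(J,\eta)$.*

*Proof.* Use the coordinates $\zeta=J\eta$ and the field $F=\mathbb C(\zeta)$. Since $J^2=\zeta^{\mathrm T}P\zeta$, both $J$ and $\eta$ are algebraic over $F$. Equation (5) then gives $d\theta=A\omega$ with $A$ diagonal.

The diagonal entries are distinct germs. Indeed, suppose $q_j=q_l$ identically. Then $\partial\theta_j/\partial\zeta_1=-1/(Jq_j)=\partial\theta_l/\partial\zeta_1$, and differentiating $Jq_j=Jq_l$ in $\zeta_1$ gives $p''(\theta_j)=p''(\theta_l)$. The values of $p'$ and $p''$ determine the phase, so $j=l$.

By Lemma 3, the span of $W(F)$ is invariant under $A$, and so it is spanned by coordinate vectors. If $e_j\in W(F)$, then $\theta_j$ and $e^{\mathrm i\theta_j}$ are both algebraic functions of $\zeta$. This is impossible, because the exponential of a nonconstant algebraic function is transcendental. Thus $W(F)=0$, and the forms $dw_j/(\mathrm iw_j)=(\eta_2/q_j)\,\omega_j$ are independent. ∎

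### Coupling Through the Terminal Constraint

The next lemma is the main step. Lemma 4 allows two switches of opposite sign to be merged formally. Their effects then cancel, so the merged pair can be moved to a phase where the switching equation is singular.

**Lemma 5.** *For every differential field $F$, either $V(F)\supset\sigma^\perp$ or $V(F)\subset\mathbb C\,(1,\dots,1)$.*

*Proof.* The operator $\partial_\tau+\partial_\varphi$ is onto on polynomials in $\tau$ and $e^{\pm\mathrm i\varphi}$. Choose a vector $G$ of such polynomials with $G_\tau+G_\varphi=Dg$. Equation (4) becomes

$$
x=\text{constant}+2\sum_j\sigma_jG(\theta_j,\theta_j)+JP\eta. \tag{6}
$$

Take differentials over $F$, where $dx=0$, and substitute Eq. (5). With $y=P\eta$, this gives

$$
H\,d\eta+y\,dJ=\sum_j\sigma_jf_j\,\omega_j,\qquad y^{\mathrm T}d\eta=0, \tag{7}
$$

where

$$
H=JP-\sum_j\frac{2\sigma_jD_j\gamma_j\gamma_j^{\mathrm T}}{q_j},\qquad f_j=2\Big(1-\frac{\eta_2}{q_j}\Big)D_j\gamma_j-2G_\varphi(\theta_j,\theta_j).
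$$

Solving Eq. (7) and returning to Eq. (5) yields $d\theta=A\omega$, with

$$
A_{st}=-\Big(1-\frac{\eta_2}{q_s}\Big)\delta_{st}-\frac{\sigma_t\,\gamma_s^{\mathrm T}Sf_t}{q_s},\qquad S=H^{-1}-\frac{H^{-1}yy^{\mathrm T}H^{-1}}{y^{\mathrm T}H^{-1}y}. \tag{8}
$$

The switching equation states that $\theta_j=\vartheta(\theta_j)$, where

$$
\vartheta(\varphi)=-(\eta_1+\eta_3\cos\varphi+\eta_4\sin\varphi)/\eta_2
$$

depends on $\varphi$ only through $w=e^{\mathrm i\varphi}$. Consequently $\gamma_j$, $D_j$, $q_j$, and $f_j$ are the values at $w_j$ of rational functions $\gamma(w)$, $D(w)$, $q(w)$, and $f(w)$ over $\mathbb C(J,\eta)$, the same for every $j$. Fix $m\in W(F)$ and $\mu\in V(F)$. By Lemmas 3 and 4, the equation $m^{\mathrm T}A\mu=0$ is an identity in *independent* variables $w_1,\dots,w_K$.

Choose indices with $\sigma_j=-\sigma_l$. Substitute a single new variable $w$ for both $w_j$ and $w_l$, and leave the other $w_s$ unchanged. The two corresponding terms of $H$ cancel, so $H$ becomes $H_I$ with $|I|=K-2\ge3$. This matrix does not depend on $w$, and by Lemma 2 it is positive definite at every real $x$ near $x_0$. The substitution is therefore valid, and at each such $x$ it gives a rational identity in $w$.

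The function $q(e^{\mathrm i\varphi})=p'(\varphi)$ is a constant plus a sinusoid and changes sign, so it has a simple real zero $\varphi_*$. Multiply the identity by $q(w)^2$ and let $w\to e^{\mathrm i\varphi_*}$. In Eq. (8), only the four entries with $s,t\in\{j,l\}$ can have a double pole. The limit is

$$
2\sigma_j\eta_2\,D_*\,(\gamma_*^{\mathrm T}S\gamma_*)\,(m_j+m_l)(\mu_j-\mu_l)=0,
$$

where $D_*$ and $\gamma_*$ are the values of $D$ and $g$ at the real point $(\vartheta(\varphi_*),\varphi_*)$.

The matrix $S$, now formed from $H_I$, is positive semidefinite with kernel $\mathbb Ry$. The nonzero vector $\gamma_*$ is outside this kernel, because $\eta^{\mathrm T}\gamma_*=0$ while $\eta^{\mathrm T}y=1$. Hence $\gamma_*^{\mathrm T}S\gamma_*>0$.

As $x$ varies, $\zeta$ covers an open set. Rotating $(\zeta_3,\zeta_4)$ moves $\varphi_*$, and changing $\zeta_1$ moves $\vartheta(\varphi_*)$ alone. The point $(\vartheta(\varphi_*),\varphi_*)$ thus covers an open set, and $x$ can be chosen with $D_*\ne0$. It follows that

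$$
(m_j+m_l)(\mu_j-\mu_l)=0\qquad\text{whenever }m\in W(F),\ \mu\in V(F),\ \sigma_j=-\sigma_l. \tag{9}
$$

Suppose some $\mu\in V(F)$ has unequal entries. Then $\mu_j\ne\mu_l$ for some pair of opposite sign, and Eq. (9) gives $e_j+e_l\in V(F)$. Applying Eq. (9) to this vector gives $e_j+e_{l'}\in V(F)$ for every $l'$ of the same sign as $l$. A further application gives $e_{j'}+e_{l'}\in V(F)$ for every pair of opposite sign. These vectors span $\sigma^\perp$. ∎

### Nonexistence of Closed-form Solutions

**Theorem 1.** *Consider the IP problem, or the coupled problem under Eq. (1), with a polynomial drag bound $D$ as defined above. At every pseudostate given by a regular normal with $K$ switches, the minimum cost $J$ and each optimal switching time $\theta_j$ have order at least $K-2$ and at most $K$. In particular, every window with $N\ge3$ has a nonempty open set of pseudostates at each point of which these orders lie between $2N-2$ and $2N+2$.*

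*Proof.* The field $\mathbb C(J,\eta,w_1,\dots,w_K)$ contains every $\theta_j$, and it contains $x$ by Eq. (6). Implicit differentiation shows that it is a differential field. By Lemma 4, its transcendence degree is $n+K$ over $\mathbb C$, and hence $K$ over $\mathbb C(x)$. This proves the upper bound. By Eqs. (5) and (7), all of its differentials over $\mathbb C(x)$ lie in the span of the $\omega_j$. Therefore $V(\mathbb C(x))=\mathbb C^K$.

Call a differential field *unresolved* if $V(F)\supset\sigma^\perp$, that is, if $W(F)\subset\mathbb C\sigma$. Call it *resolved* otherwise. By Lemma 5, $\dim V(F)\ge K-1$ in the first case and $\dim V(F)\le1$ in the second. Moreover, $e_1-e_2\in W(F)$ exactly in the second case. By Lemma 3, this means that

$$
F\text{ is resolved}\iff\theta_1-\theta_2\text{ and }w_1/w_2\text{ are both algebraic over }F. \tag{10}
$$

The field $\mathbb C(x)$ is unresolved. It will be shown that every step $F\subset F'$ allowed at order $K-3$ preserves this property.

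*Type (a).* The natural map from differentials over $F$ to differentials over $F'$ has a kernel whose dimension is the transcendence degree of $F'$ over $F$. Hence $\dim V(F')\ge(K-1)-(K-3)=2$, and $F'$ is unresolved.

*Type (b).* Both fields have constants $\mathbb C$, so this is a Picard–Vessiot extension. Its differential automorphisms form a linear algebraic group. The fixed field of the identity component consists of the elements algebraic over $F$. The fixed field of a closed subgroup $\mathcal G$ is a differential field over which $F'$ has transcendence degree $\dim\mathcal G$ [15, Chapter VI].

Suppose $F'$ is resolved. One of the two elements in Eq. (10), say $\xi$, is then algebraic over $F'$ and transcendental over $F$. Some coefficient $\alpha$ of its minimal polynomial over $F'$ is transcendental over $F$, so the identity component moves $\alpha$. A connected complex linear algebraic group is generated by its tori and unipotent one-parameter subgroups. Hence some connected one-dimensional closed subgroup $\mathcal G$ moves $\alpha$.

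Let $F''$ be the fixed field of $\mathcal G$. The $\mathcal G$-orbit of $\alpha$ is infinite, so $\alpha$ is transcendental over $F''$. So is $\xi$, since otherwise all coefficients of its minimal polynomial would be algebraic over $F''$. By Eq. (10), $F''$ is unresolved. But $F'$ has transcendence degree one over $F''$, which contradicts the result for type (a).

Finally, suppose that $J$ or some $\theta_j$ has order at most $K-3$. It then lies in an unresolved field $F$. In the first case, $\eta=\nabla J$ also lies in $F$. In either case, $F(w_j)$ is a differential field that contains $\theta_j$ and has transcendence degree at most one over $F$. It is therefore unresolved. Yet $\omega_j=0$ over this field, and $e_j\notin\mathbb C\sigma$. This contradiction proves the lower bound, and Lemmas 1 and 2 supply the open set. ∎

The theorem holds at every point of an open set, so dividing the pseudostates into more dominance cases cannot avoid it. It does not prevent numerical solution. An iteration on $\eta$ that locates all $K$ switches in each pass is solving a system with about $K$ transcendental evaluations. The theorem shows that this system cannot be replaced by any sequence of appreciably smaller ones.

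## HYBRID ARCHITECTURE

The remainder of the paper concerns the IP problem. Assume that $L>4\pi$ and that $D(\tau,\varphi)$ is affine in $\tau$ and positive for $|\tau|\le L+4\pi$ and all $\varphi$. Let $J_{L'}(x)$ be the minimum cost when $u$ and all impulses vanish outside $[-L',L']$, so that $J_L=J$. The architecture first solves a problem in which time and orbital phase are independent. It then converts the solution into a real maneuver plan with no terminal error.

### Differential Drag Solutions

For a half-length $\ell\le L+2\pi$, define

$$
Z_\ell=\Big\{\frac1{2\pi}\int_0^{2\pi}\!\!\int_{-\ell}^{\ell}g(\tau,\varphi)\,\hat u(\tau,\varphi)\,d\tau\,d\varphi:\ |\hat u|\le D\Big\},
$$

$$
\|y\|_\ell=\max\big(|y_1|,\ |y_2|/\ell,\ |y_3+\mathrm iy_4|\big),\qquad\hat J_\ell(x)=\min_{z\in Z_\ell}\|x-z\|_\ell .
$$

The three terms of the norm correspond to the $\delta a$, $\delta\lambda$, and $\delta e$ dominance cases of [2, 4]. With $\hat p=\eta^{\mathrm T}g(\tau,\varphi)$, the support function of $Z_\ell$ is $h(\eta)=\frac1{2\pi}\iint D|\hat p|$. It is a norm, and for $\eta\neq0$ its gradient is the point of $Z_\ell$ produced by $\hat u=D\operatorname{sign}\hat p$.

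For $x\notin Z_\ell$, convex duality gives

$$
\hat J_\ell(x)=\max\big\{\eta^{\mathrm T}x-h(\eta):\ |\eta_1|+\ell|\eta_2|+|\eta_3+\mathrm i\eta_4|\le1\big\}, \tag{11}
$$

and the optimal $z$ is $\nabla h(\eta)$. Set $s=1$ in this case. For $x\in Z_\ell$, maximize $\eta^{\mathrm T}x-h(\eta)^2/2$ over $\mathbb R^4$ and set $s=h(\eta)$. If $x\ne0$, then $x=s\nabla h(\eta)$ and $s^2=\eta^{\mathrm T}x\le s$. In both cases an optimal profile is

$$
\hat u=sD\operatorname{sign}(\eta_1+\eta_2\tau+\eta_3\cos\varphi+\eta_4\sin\varphi). \tag{12}
$$

This is a pulse train whose duty cycle changes monotonically across the window.

**Lemma 6.** *On an open dense set of pseudostates, $\hat J_\ell$, $\eta$, and $s$ have order at most two.*

*Proof.* For $\eta_2\ne0$, put $R(\tau,\varphi)=\int_{\vartheta(\varphi)}^\tau D\hat p\,d\tau'$. Then

$$
\int_{-\ell}^\ell D|\hat p|\,d\tau=R(\ell,\varphi)\operatorname{sign}\hat p(\ell,\varphi)-R(-\ell,\varphi)\operatorname{sign}\hat p(-\ell,\varphi).
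$$

Each $R(\pm\ell,\cdot)$ is a trigonometric polynomial with coefficients rational in $\eta$. Each sign is either constant or positive on a single arc of half-width

$$
\psi_\pm=\arccos\Big(-\frac{\eta_1\pm\ell\eta_2}{|\eta_3+\mathrm i\eta_4|}\Big).
$$

Integration in $\varphi$ shows that $h=h_0+h_+\psi_++h_-\psi_-$ piecewise, with $h_0$ and $h_\pm$ algebraic in $\eta$. For $\eta_2=0$, the sign does not depend on $\tau$, and the same form holds with one arccosine.

Partition the domain of either maximization into finitely many semialgebraic analytic manifolds, on each of which one such expression holds with analytic terms. A maximizer is a critical point on its manifold. The objective is a fixed function plus $\eta^{\mathrm T}x$, so Sard's theorem makes all these critical points nondegenerate for $x$ outside a meager set. The nondegenerate critical points form countably many analytic branches. Each branch solves a nonsingular system with at most two transcendental evaluations, so its critical value has order at most two.

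The optimal value is continuous, and off the meager set it equals one of the branch values. By Baire's theorem, every open set contains a ball on which it equals a single branch value. On that ball, $\eta$ is its gradient and $s$ is algebraic in it. ∎

### Propulsive Solutions and Conversion to Real Time

Let $y=x-z$ be the remainder, $c=\|y\|_\ell$, and $y_3+\mathrm iy_4=y_ee^{\mathrm i\varphi_e}$ with $y_e\ge0$. If $c>0$, define one tangential impulse for each pair of signs $\epsilon,\epsilon'=\pm1$, with signed size, time, and phase given by

$$
v=\epsilon\,\frac{(c+\epsilon y_1)(c+\epsilon'y_e)}{4c},\qquad\tau=\frac{\epsilon y_2}{c},\qquad e^{\mathrm i\varphi}=\epsilon\epsilon'e^{\mathrm i\varphi_e}. \tag{13}
$$

Then $|\tau|\le\ell$, and summing over the four impulses gives $\sum|v|=c$ and $\sum v\,g(\tau,\varphi)=y$.

Time and phase are now tied together with the kernel $\Lambda(r)=\max(0,1-|r|/2\pi)$. For every affine function $f$,

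$$
\sum_{\theta\in\varphi+2\pi\mathbb Z}\Lambda(\tau-\theta)f(\theta)=f(\tau),\qquad\frac1{2\pi}\int_{\mathbb R}\Lambda(\tau-\theta)f(\tau)\,d\tau=f(\theta). \tag{14}
$$

The planner takes $\ell=L-2\pi$. It divides each impulse in Eq. (13) among the times $\theta\in\varphi+2\pi\mathbb Z$ with weights $\Lambda(\tau-\theta)$, at most two of which are nonzero. It flies the drag profile

$$
u(\theta)=\frac1{2\pi}\int_{-\ell}^{\ell}\Lambda(\tau-\theta)\,\hat u(\tau,\theta)\,d\tau, \tag{15}
$$

whose integrand is piecewise polynomial in $\tau$. This profile may use intermediate cross-sectional areas.

**Theorem 2.** *Consider the IP problem with $L>4\pi$ and with $D$ affine in $\tau$ and positive for $|\tau|\le L+4\pi$. For every $x$, the planner reaches $x$ exactly with admissible drag and at most eight tangential impulses. Its cost is $\hat J_{L-2\pi}(x)$, and*

$$
\hat J_{L+2\pi}\ \le\ J_L\ \le\ \hat J_{L-2\pi}\ \le\ \min\Big\{J_{L-4\pi},\ \frac{L+2\pi}{L-2\pi}\,\big(J_L+8\pi D_{\max}\big)\Big\}, \tag{16}
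$$

*where $D_{\max}$ is the maximum of $D$ for $|\tau|\le L+2\pi$. The cost and the parameters of the drag profile have order at most two on an open dense set.*

*Proof.* All maneuvers lie in $[-L,L]$. The second identity in Eq. (14) and the positivity of $D$ give $|u(\theta)|\le D(\theta,\theta)$. Since $g$ is affine in $\tau$, the first identity shows that dividing an impulse preserves both its effect and its cost. It also gives

$$
\int g(\theta,\theta)u(\theta)\,d\theta=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{-\ell}^\ell\ \sum_{\theta\in\varphi+2\pi\mathbb Z}\Lambda(\tau-\theta)\,g(\theta,\varphi)\,\hat u(\tau,\varphi)\,d\tau\,d\varphi=z.
$$

The plan therefore reaches $x$, and $J_L\le\hat J_{L-2\pi}$.

Conversely, take any plan supported in $[-L',L']$ with $L'\le L$, and set

$$
\hat u(\tau,\varphi)=\sum_{\theta\in\varphi+2\pi\mathbb Z}\Lambda(\tau-\theta)\,u(\theta).
$$

This profile vanishes for $|\tau|>L'+2\pi$. By Eq. (14), it satisfies $|\hat u|\le D$ and has the same effect as $u$. Each impulse, including its radial component, satisfies $\|\Gamma(\theta)v\|_{L'+2\pi}\le\|v\|_2$, because $\sqrt{L'^2+\beta^2}\le L'+2\pi$. Hence $\hat J_{L'+2\pi}\le J_{L'}$. The choices $L'=L$ and $L'=L-4\pi$ give two more of the inequalities.

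For the last, take an optimal $\hat u$ for $\hat J_{L+2\pi}$ and set it to zero where $|\tau|>L-2\pi$. This removes a total length of $8\pi$, so it changes the remainder by at most $8\pi D_{\max}$ in $\|\cdot\|_{L+2\pi}$. Passing to $\|\cdot\|_{L-2\pi}$ costs at most the stated factor. The assertion about order is Lemma 6. ∎

### Closed-form Solutions for Large Along-Track Reconfigurations

Let $D$ be constant, and let $B=2\ell D$ be the total delta-v available from drag. Normalize the three dominance costs as

$$
X_a=\frac{|x_1|}{B},\qquad X_\lambda=\frac{|x_2|}{\ell B},\qquad X_e=\frac{|x_3+\mathrm ix_4|}{B},
$$

and write $r_+=\max(r,0)$.

**Theorem 3.** *If $D$ is constant and $X_\lambda\ge\max(X_a,X_e)$, then $\hat J_\ell=Bc$, where $c$ is the least nonnegative number satisfying*

$$
(X_\lambda-c)_++\tfrac12(X_a-c)_+^2+(X_e-c)_+^2\le\tfrac12. \tag{17}
$$

*A plan with the guarantee of Eq. (16) is then obtained by solving at most one equation of degree at most two.*

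*Proof.* For an admissible $\hat u$, let $r(\varphi)=B^{-1}\int\hat u\,d\tau\in[-1,1]$, and let $\langle\cdot\rangle$ denote the mean over $\varphi$. At fixed $r$, the moment $|\int\tau\hat u\,d\tau|$ is largest for a single switch, where it equals $\ell^2D(1-r^2)$. Since $z_1=B\langle r\rangle$ and $z_3+\mathrm iz_4=B\langle re^{\mathrm i\varphi}\rangle$, Bessel's inequality gives

$$
\frac{|z_2|}{\ell B}\le\frac{1-\langle r^2\rangle}2\le\frac12-\frac{z_1^2}{2B^2}-\frac{|z_3+\mathrm iz_4|^2}{B^2}.
$$

Thus $\|x-z\|_\ell\le Bc$ implies Eq. (17).

Conversely, suppose $c$ satisfies Eq. (17), and let $Y_a$, $Y_\lambda$, and $Y_e$ be the three positive parts. Then $Y_\lambda\ge\max(Y_a,Y_e)$. If $Y_a+2Y_e>1$, then $Y_\lambda>1/3$, and the Cauchy–Schwarz inequality gives $Y_a^2/2+Y_e^2\ge(Y_a+2Y_e)^2/6>1/6$. This contradicts Eq. (17). Consequently

$$
r(\varphi)=Y_a\operatorname{sign}x_1+2Y_e\cos\big(\varphi-\arg(x_3+\mathrm ix_4)\big)
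$$

takes values in $[-1,1]$.

The two profiles $\hat u_\pm=\pm D\operatorname{sign}(\tau\pm\ell r(\varphi))$ both have this $r$. They give $z_2/(\ell B)=\pm(\tfrac12-\tfrac12Y_a^2-Y_e^2)$, which is at least $Y_\lambda$ in magnitude. A convex combination therefore has $z_2=\ell BY_\lambda\operatorname{sign}x_2$, and it satisfies $\|x-z\|_\ell\le Bc$.

The left side of Eq. (17) is nonincreasing in $c$ and has degree at most two between its breakpoints. Evaluating it at those points identifies the equation to solve. Equations (13) and (15), which apply to any optimal $\hat u$, then give the plan. ∎

## VALIDATION

Two constant-density examples show when the profiles of single dominance cases suffice. Both are direct evaluations in the linear model.

### A Single Dominance Case

The 100-orbit SWARM-EX reconfiguration of [4] has $|x_1|\approx0.011$ m/s, $|x_2|/L\approx0.119$ m/s, and $|x_3+\mathrm ix_4|\approx0.042$ m/s. The largest value matches the propulsive minimum reported there. The reported drag saving corresponds to $2LD\approx0.145$ m/s. With that value, Eqs. (16) and (17) place the true minimum between approximately $0.043$ and $0.050$ m/s, consistent with the $0.0463$ m/s of [4]. Both quadratic terms in Eq. (17) vanish. The $\delta\lambda$ profile of [4] is therefore optimal for the averaged problem, and the present planner offers no saving in this case.

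### Competing Dominance Cases

Let $L=N\pi$ and $B=2LD$. The profile $u=D\operatorname{sign}(\cos\theta+1/\sqrt2)$ reaches

$$
x=B\,\big(\tfrac12,\ 0,\ \tfrac{\sqrt2}{\pi},\ 0\big)^{\mathrm T}
$$

with no propellant. By Eq. (16), the planner spends at most $\frac{N+2}{N-2}\cdot\frac{4B}{N}$.

Consider instead a profile made of $m$ intervals, each carrying either a constant or a square wave that switches every half orbit. These are the pieces supplied by the three single dominance cases. On a constant interval of length $T$, the effect satisfies $|z_1|\le DT$ and $|z_3|\le2D$. On a square-wave interval, it satisfies $|z_1|\le\pi D$ and $|z_3|\le2DT/\pi+4D$. The whole profile thus has $z_1+\frac\pi2z_3\le B+3\pi mD$.

The target has $x_1+\frac\pi2x_3=(1+\sqrt2)B/2$, and a unit impulse changes this quantity by at most $1+\pi/2$. Any plan using such a profile therefore costs at least

$$
\frac{\sqrt2-1-3m/N}{2+\pi}\,B .
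$$

For fixed $m$ and growing $N$, this tends to about $8\%$ of the drag budget, while the fraction spent by the present planner tends to zero.

## CONCLUSIONS

In the continuous-time near-circular model with a polynomial drag bound, no closed-form hybrid planner is exactly optimal for every reconfiguration over three or more orbits. The obstruction is the coupling of the drag switches through the terminal constraint. On an open set of targets, it makes the order of the exact solution grow by two for each added orbit. This holds for in-plane control and, under Eq. (1), for the coupled problem. The open set consists of single-impulse reconfigurations, and no claim is made about its size.

For in-plane control with a drag bound affine in time, conceding four orbits reduces the generic order to at most two for every longer window. With constant density, one quadratic equation then covers all $\delta\lambda$ dominant reconfigurations. The planner assumes known density and instantaneous attitude changes, and it does not exploit impulses that combine in-plane and normal components. Whether the four-orbit margin can be made arbitrarily small at bounded order remains open.
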